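# Limit Laws of the Mutual Information of Separately-Correlated Rician MIMO Channels with Arbitrary Line of Sight, Correlation, and SNR

Claude

*Autonomous unpublished manuscript*

## Abstract

The outage performance of a MIMO link is governed by the distribution of its mutual information. For the Rician channel with complex Gaussian scattering and separate (Kronecker) correlation, this distribution is known to be asymptotically Gaussian when the antenna numbers grow proportionally, the SNR is fixed, and the line-of-sight and correlation matrices have bounded norms. Here we keep the fading model, with a nonzero scattered component, and remove all the other assumptions.

We prove that the mutual information of a sequence of such channels is asymptotically Gaussian, under some centering and scaling, if and only if an explicit dominance index tends to zero. In that case the replica mean is always a correct centering. The replica variance can fail at high SNR, and we correct it by modifying one term of the fixed-point equations. When the index stays bounded away from zero, the centered mutual information is approximated in distribution, to any prescribed accuracy, by that of an explicit Rician channel with a bounded number of antennas plus an independent Gaussian variable. The Gaussian approximations come with finite-size bounds whose constants are absolute. As an application, we obtain a logarithmic law for the determinant of a complex Gaussian matrix with an arbitrary mean, valid whenever an explicit variance diverges.

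## I. Introduction

We study the separately-correlated Rician fading channel

$$H=\bar H+R^{1/2}XT^{1/2}.$$

Here $\bar H$ is the line-of-sight (LOS) matrix, $R$ and $T$ are the correlation matrices, and $X$ has iid standard complex Gaussian entries. The receiver knows $H$.

For Rayleigh fading, Moustakas *et al.* [2] obtained a Gaussian approximation of the mutual information by the replica method, and Hachem *et al.* [3] proved it. Taricco [1] extended the replica calculation to Rician fading. His main theorem asserts asymptotic Gaussianity for a fixed SNR, Rice factor and antenna ratio, when the normalized correlation matrices have bounded eigenvalues. He also observed that dominant eigenmodes should change the picture.

The closest rigorous result is due to Hachem, Kharouf, Najim and Silverstein [4]. They prove the central limit theorem with the variance of [1], assuming in addition that the LOS matrix has bounded spectral norm. They also treat non-Gaussian entries.

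Later work has enlarged the fading model within the proportional, fixed-SNR regime. Zhang *et al.* [5] allow a non-separable variance profile. Li *et al.* [6] treat real, centered, non-Gaussian channels with non-diagonal correlation. Zhuang *et al.* [7] obtain the mean for Rayleigh channels with a general well-conditioned covariance.

At growing or infinite SNR, the available results concern special channels. Chen *et al.* [8] study the iid Rayleigh channel with an SNR proportional to the squared number of antennas. The logarithmic law for centered iid determinants is proved in [9]. Cipolloni and Landon [10], [11] study the log-determinant of an iid matrix shifted by a multiple of the identity. For general shifts, Vogel and Zeitouni [12] give a first-order approximation at small noise.

The present paper treats all separately-correlated channels with nonzero complex Gaussian scattering. Its contributions are the following.

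- We give a necessary and sufficient condition for asymptotic Gaussianity, with explicit centering and scaling. The antenna numbers, SNR, LOS matrix, correlation matrices and input covariance may all vary arbitrarily.
- We prove finite-size error bounds with absolute constants. One of them contains the theorem of [1], with total variation error $O(1/n_R)$. Another uses a corrected variance and remains valid at every SNR.
- When the condition fails, we identify the distribution. A channel with a bounded number of antennas carries its non-Gaussian part. The other eigenmodes rescale that channel and add an independent Gaussian term.

The proofs borrow several known ideas. We use the method of characteristics for matrix Brownian motion [13], [14], which is applied to log-determinants in [10]. We also use Stein's method with Gaussian integration by parts [15], and a duality for products of determinants [16], [17]. The minimization in Lemma C.2 was suggested by Kiselman's minimum principle [18].

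### A. Notation and basic results

The conjugate transpose of $A$ is $A^*$. The spectral, Frobenius and trace norms are $\|A\|$, $\|A\|_F$ and $\|A\|_1$. A scalar added to a matrix stands for a multiple of the identity. The letters $C,c$ denote positive absolute constants unless stated otherwise. The variable $Z$ is a standard real Gaussian, independent of all other variables.

We write $d_{TV}$, $d_W$ and $d_{BL}$ for the total variation, $L^1$ Wasserstein and bounded Lipschitz distances between laws. The last one metrizes convergence in distribution, denoted by $\Rightarrow$, and satisfies $d_{BL}\le\min\{2d_{TV},d_W\}$. Standard stochastic calculus is used as in [19].

We set

$$X^\sharp=\begin{pmatrix}0&X\\-X^*&0\end{pmatrix},\qquad \Lambda(w,z)=\begin{pmatrix}w&0\\0&z\end{pmatrix}.$$

A matrix $G=\begin{pmatrix}A&B\\-B^*&D\end{pmatrix}$ is *structured* if $A,D$ are Hermitian. It is *admissible* if, in addition, $A,D>0$. An admissible matrix has an admissible inverse. Its determinant $\det A\det(D+B^*A^{-1}B)$ is positive, and so are all its principal minors. With a structured matrix we associate

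$$\alpha=\operatorname{Tr}A^2,\qquad \beta=\operatorname{Tr}D^2,\qquad \theta=\|B\|_F^2,\qquad \lambda_\pm=\theta\pm\sqrt{\alpha\beta}.$$

## II. MIMO channel model

The channel has $n_T$ inputs, $n_R$ outputs and white Gaussian noise of unit variance. The input is Gaussian with covariance $Q$. As in [1], put $\tilde H=\bar HQ^{1/2}$ and $\tilde T=Q^{1/2}TQ^{1/2}$. The mutual information is then distributed as

$$I=\ln\det\big(1+(\tilde H+R^{1/2}X\tilde T^{1/2})(\tilde H+R^{1/2}X\tilde T^{1/2})^*\big).$$

A *channel* is any triple $(\tilde H,R,\tilde T)$ with $R$ and $\tilde T$ nonnegative definite and nonzero.

### A. Normalizations

Let $M_0=1+\tilde H^\sharp$ and $\Sigma=\operatorname{diag}(R^{1/2},\tilde T^{1/2})$, so that $I=\ln\det(M_0+\Sigma X^\sharp\Sigma)$. The restriction of $\Sigma M_0^{-1}\Sigma$ to the range of $\Sigma$ is admissible. Call its inverse $M$. Compressing a matrix $Y$ to that range, we have

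$$\det(M_0+\Sigma Y\Sigma)=\text{const}\cdot\det(M+Y),\qquad \Sigma(M_0+\Sigma Y\Sigma)^{-1}\Sigma=(M+Y)^{-1}.$$

The constant cancels in all centered quantities. In the proofs we therefore take

$$I=\ln\det(M+X^\sharp).\tag{1}$$

Conversely, every admissible $M$ comes from a channel: take $R=M_{11}^{-1}$, $\tilde T=M_{22}^{-1}$ and $\tilde H=R^{1/2}M_{12}\tilde T^{1/2}$.

Replacing $(R,\tilde T)$ by $(xR,\tilde T/x)$, with $x>0$, does not change the mutual information. We call this a change of *gauge*.

### B. Asymptotic setting

We consider arbitrary sequences of channels and usually omit the sequence index. No relation among their parameters is assumed.

## III. Channel mutual information and its martingale representation

### A. Fixed-point equations

For $w,z>0$, define on the range of $\Sigma$

$$G(w,z)=\Sigma\begin{pmatrix}1+wR&\tilde H\\-\tilde H^*&1+z\tilde T\end{pmatrix}^{-1}\Sigma=(M+\Lambda(w,z))^{-1}=\begin{pmatrix}A&B\\-B^*&D\end{pmatrix}.$$

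For $k\ge0$, consider the equations

$$w\operatorname{Tr}A=z\operatorname{Tr}D=wz-k.\tag{2}$$

Appendix B shows that they have exactly one positive solution, and that $\lambda_+<1$ there. At this solution we set

$$N_k=wz,\qquad \sigma_k^2=-\ln\big[(1-\theta)^2-\alpha\beta\big].$$

At the solution for $k=0$ we also set

$$\mu=\ln\det\begin{pmatrix}1+wR&\tilde H\\-\tilde H^*&1+z\tilde T\end{pmatrix}-wz,\qquad \kappa=\|A\|\|D\|+\|B\|^2.$$

The quantities $\mu$ and $\sigma_0^2$ are the replica mean and variance of [1]. At $k=0$ we have

$$\kappa\le\lambda_+<1,\qquad \sigma_0^2\ge1-e^{-\sigma_0^2}\ge\theta+\alpha\beta\ge\kappa^2/2.\tag{3}$$

With $\hat\sigma=\min\{1,\sigma_0\}$, the *dominance index* and the *corrected standard deviation* are

$$\delta=\frac{\kappa}{\hat\sigma},\qquad \sigma_*=\begin{cases}\sigma_0&\text{if }\sigma_0\le1,\\ \sigma_1&\text{if }\sigma_0>1.\end{cases}$$

A change of gauge maps $(A,B,D,w,z)$ to $(xA,B,D/x,w/x,xz)$. It leaves $N_k,\sigma_k,\kappa,\delta$ and $I-\mu$ unchanged.

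### B. Derivation of the martingale representation

For any block matrix $G$ with diagonal blocks $A,D$, put

$$\mathcal D(G)=\det\big(1+G[X^\sharp-\Lambda(\operatorname{Tr}D,\operatorname{Tr}A)]\big)\,e^{\operatorname{Tr}A\operatorname{Tr}D}.$$

If $G$ is taken at the solution for $k=0$, then $\mathcal D(G)=e^{I-\mu}$.

Let $G_0$ be structured, with $g_1=\operatorname{Tr}A_0$ and $g_2=\operatorname{Tr}D_0$. Let $X_t$ be a matrix Brownian motion with $X_1=X$. Until the determinant vanishes, define

$$Y_t=X_t^\sharp-t\Lambda(g_2,g_1),\qquad G_t=(1+G_0Y_t)^{-1}G_0,\qquad F_t=\ln\det(1+G_0Y_t)+tg_1g_2.$$

The matrix $G_t$ is structured. Since $(1+G_0Y_t)^{-1}=1-G_tY_t$, the determinant cannot vanish while $G_t$ stays bounded.

Put $\xi_1=\operatorname{Tr}A_t-g_1$ and $\xi_2=\operatorname{Tr}D_t-g_2$. We have $dX^\sharp\,G\,dX^\sharp=-\Lambda(\operatorname{Tr}D,\operatorname{Tr}A)\,dt$, so Itô's formula gives

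$$dG=-G\,dX^\sharp\,G-G\Lambda(\xi_2,\xi_1)G\,dt,\tag{4}$$

$$dF=d\mathcal M+\xi_1\xi_2\,dt,\qquad d\mathcal M=-2\operatorname{Re}\operatorname{Tr}(B^*dX),\qquad d\langle\mathcal M\rangle=2\theta\,dt.\tag{5}$$

In blocks, (4) reads

$$\begin{aligned}
dA&=A\,dX\,B^*+B\,dX^*A-(\xi_2A^2-\xi_1BB^*)\,dt,\\
dB&=-A\,dX\,D+B\,dX^*B-(\xi_2AB+\xi_1BD)\,dt,\\
dD&=B^*dX\,D+D\,dX^*B-(\xi_1D^2-\xi_2B^*B)\,dt.
\end{aligned}$$

Let $\xi=(\xi_1,\xi_2)^{\mathsf T}$ and $\Theta=\begin{pmatrix}\theta&-\alpha\\-\beta&\theta\end{pmatrix}$. Taking traces and squared norms, we obtain

$$d\xi=\Theta\xi\,dt+2\operatorname{Re}\begin{pmatrix}\operatorname{Tr}[(AB)^*dX]\\ \operatorname{Tr}[(BD)^*dX]\end{pmatrix},\qquad d\Theta=\Theta^2dt+d\mathcal R.\tag{6}$$

For vectors and matrices of size two, $|\cdot|$ denotes the maximum absolute row sum. Each entry of the remainder $\mathcal R$ satisfies

$$|\text{drift}|\le C|\xi|\,\|G\|\,\|G\|_F^2,\qquad \text{quadratic variation rate}\le C\|G\|^4\theta.\tag{7}$$

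The eigenvalues of $\Theta_0$ are $\lambda_\pm$. Suppose $\lambda_+<1$, and put $\Omega_t=1-t\Theta_0$, $\bar\Theta_t=\Omega_t^{-1}\Theta_0$ and $U=\Theta-\bar\Theta$. Then

$$d(\Omega U\Omega)=\Omega(U^2dt+d\mathcal R)\Omega,\qquad \int_0^1\operatorname{Tr}\bar\Theta_t\,dt=-\ln\det(1-\Theta_0).\tag{8}$$

When $G_0$ is taken at the solution of (2), the last quantity is $\sigma_k^2$.

### C. The reduced channel

Take $G$ at $k=0$, and fix eigenbases of $A$ and $D$ ordered by decreasing eigenvalue. Let $G_r$, with blocks $A_r,B_r,D_r$, be the compression of $G$ to the first $r$ vectors of each basis, or to all of them if there are fewer. Let $B_r^\perp$ be the submatrix of $B$ whose row and column indices both exceed $r$. Define

$$G^{[r]}=\frac{G_r}{\sqrt{1-\|B_r^\perp\|_F^2}},\qquad M^{[r]}=(G^{[r]})^{-1}-\Lambda(\operatorname{Tr}D^{[r]},\operatorname{Tr}A^{[r]}),$$

$$\varsigma_r^2=-2\ln(1-\theta+\|B_r\|_F^2)+\alpha\beta-\operatorname{Tr}A_r^2\operatorname{Tr}D_r^2.$$

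Appendix A shows that $M^{[r]}$ is admissible. It therefore defines a channel with at most $r$ antennas on each side, whose matrix $G$ at $k=0$ is $G^{[r]}$. We denote its mutual information and replica mean by $I^{[r]}$ and $\mu^{[r]}$.

## IV. Asymptotic Gaussianity and dominant eigenmodes

**Theorem IV.1.** *For every sequence of channels, the following are equivalent.*

1. $\delta\to0$.
2. $(I-\mu)/\sigma_*\Rightarrow Z$.
3. *There are real sequences $a_n$ and $b_n>0$ such that $(I-a_n)/b_n\Rightarrow Z$.*

This follows from two more precise results.

**Theorem IV.2.** *There is an absolute constant $C$ such that every channel satisfies*

$$\text{(a)}\quad d_{TV}\Big(\frac{I-\mu}{\sigma_0},Z\Big)\le C\delta\,e^{C\sigma_0^2},$$

$$\text{(b)}\quad d_W(I-\mu,\sigma_1Z)\le C\sqrt{\ln(2+\ln N_1)},$$

$$\text{(c)}\quad d_{BL}\Big(\frac{I-\mu}{\sigma_*},Z\Big)\le C\sqrt{\frac{\ln\ell}{\ell}},\qquad \ell=3+\ln\frac1\delta.$$

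*Moreover, $1<N_1\le\min\{6/\kappa,\,1+n_T,\,1+n_R\}$.*

*Proof.* See Appendices B, D and E. ∎

**Theorem IV.3.** *Let $\delta_0>0$.*

*(a) For each $\epsilon>0$ there is $r_0=r_0(\delta_0,\epsilon)$ such that every channel with $\delta\ge\delta_0$ satisfies, for some $r\le r_0$,*

$$d_{BL}\Big(\frac{I-\mu}{\hat\sigma},\ \frac{I^{[r]}-\mu^{[r]}+\varsigma_rZ}{\hat\sigma}\Big)\le\epsilon.\tag{9}$$

*(b) Every sequence of channels with $\delta\ge\delta_0$ has a subsequence along which $(I-\mu)/\hat\sigma$ converges to a law that is neither Gaussian nor a point mass.*

*Proof.* See Appendix F. ∎

*Proof of Theorem IV.1.* By Theorem IV.2(c), statement 1 implies statement 2, which implies statement 3. If statement 1 fails, Theorem IV.3(b) applies to a subsequence. By the convergence of types theorem, two nondegenerate limits of the same variables under affine normalizations are affine images of each other. Hence statement 3 fails. ∎

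**Remark IV.1.** In the setting of [1], $n_T$ is proportional to $n=n_R$, $\operatorname{Tr}R=n$, and $\operatorname{Tr}\tilde T$ is constant. Also $\|R\|=O(1)$, $\|\tilde T\|=O(1/n)$ and $\|\tilde H\|_F^2=O(n)$. The definition of $G$ gives $\kappa\le2\|R\|\|\tilde T\|$, $w\le\operatorname{Tr}\tilde T$, $z\le n$, and

$$\operatorname{diag}(A,D)\ge G\,\Lambda(w+\|R\|^{-1},z+\|\tilde T\|^{-1})\,G^*.$$

Taking the traces of the two diagonal blocks shows that $\lambda_+$ stays away from $1$. By the Cauchy–Schwarz inequality, $z\ge n^2/\operatorname{Tr}[R(1+wR+\tilde H\tilde H^*)]$, which has order $n$. Similarly, $w$ is bounded below. Hence $\alpha\beta\ge w^2z^2/(n_Tn_R)$ is bounded below.

Theorem IV.2(a) now gives a total variation error $O(1/n)$. This includes a rank-one LOS matrix at a fixed positive Rice factor, which the norm assumption of [4] excludes.

**Remark IV.2.** When $\delta\to0$, the outage probability at rate $x$ equals $\mathbb P(\mu+\sigma_*Z<x)+o(1)$, uniformly in $x$. The uncorrected statement $(I-\mu)/\sigma_0\Rightarrow Z$ holds exactly when $\delta\to0$ and $\sigma_0/\sigma_*\to1$.

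## V. Analytic example: the uncorrelated square channel

Let $n_T=n_R=n$, $R=\tilde T=\varepsilon^{-1}$ and $\tilde H=S/\varepsilon$, so that $M=\varepsilon+S^\sharp$. The SNR of the scattered component is $\rho=n/\varepsilon^2$. Let $s_i$ be the singular values of $S$. By symmetry, the solution of (2) has $w=z$. With $u=w+\varepsilon$,

$$w^2-k=\sum_i\frac{wu}{u^2+s_i^2},\qquad \alpha=\beta=\sum_i\frac{u^2}{(u^2+s_i^2)^2},\qquad \theta=\sum_i\frac{s_i^2}{(u^2+s_i^2)^2}.$$

First take $S=0$ and $\rho\ge1$. Then $w$ has order $\sqrt n$, $\delta$ has order $1/n$, and $\lambda_+=(1-k/w^2)/(1+\varepsilon/w)$. Consequently,

$$\sigma_0^2=\tfrac12\ln\rho+O(1),\qquad \sigma_1^2=\min\{\tfrac12\ln\rho,\ \ln n\}+O(1).$$

As $n\to\infty$, the mutual information is asymptotically Gaussian for every such SNR sequence. The replica variance gives the right scaling exactly when $\limsup\ln\rho/\ln n\le2$.

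For general $S$ we can pass to infinite SNR.

**Corollary V.1.** *Let $S$ be any complex $n\times n$ matrix, and let $v>1$ solve $v^{-1}+\sum_i(v+s_i^2)^{-1}=1$. Put*

$$\mu_S=\max_{x\ge0}\Big\{\sum_i\ln(x+s_i^2)-x\Big\},\qquad \sigma_S^2=-\ln\Big[\frac1{v^2}+\sum_i\frac{2}{(v+s_i^2)^2}\Big].$$

*Then*

$$d_W\big(\ln|\det(S+X)|^2-\mu_S,\ \sigma_SZ\big)\le C\sqrt{\ln(2+\sigma_S)}.$$

*In particular, $(\ln|\det(S+X)|^2-\mu_S)/\sigma_S\Rightarrow Z$ whenever $\sigma_S\to\infty$.*

*Proof.* Let $\varepsilon\downarrow0$ in Theorem IV.2(b), using the normalization (1). Then $I\to\ln|\det(S+X)|^2$ almost surely, $N_1\to v$ and $\sigma_1\to\sigma_S$. Also $\mu\to\mu_S$ by Lemma B.1(i). The distance $d_W$ is lower semicontinuous under convergence in distribution. Finally, $e^{-\sigma_S^2}\le2/v$, so $\ln v\le\sigma_S^2+\ln2$. ∎

## VI. Conclusions

For separately-correlated Rician fading with nonzero complex Gaussian scattering, the index $\delta$ decides whether a Gaussian approximation is asymptotically valid. When it is, $\mu$ and $\sigma_*$ are correct parameters at every SNR. When $\delta$ stays away from zero, a bounded number of eigenmodes accounts for the departure from Gaussianity, to any prescribed accuracy.

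The bound $r_0$ in Theorem IV.3 comes from compactness and is not explicit. We do not know whether the iterated logarithm in Theorem IV.2(b) is needed. Non-Gaussian scattering and non-separable correlation are not covered.

## Appendix

### A. A property of admissible matrices

Let $M$ be admissible, let $G=G(w,z)$, and put $\hat G=\Lambda(w,z)^{1/2}G\Lambda(w,z)^{1/2}$. Its blocks are $\hat A=wA$, $\hat B=\sqrt{wz}\,B$ and $\hat D=zD$. Define $E=\operatorname{diag}(\hat A,\hat D)-\hat G\hat G^*$, that is,

$$E_{11}=\hat A-\hat A^2-\hat B\hat B^*,\qquad E_{22}=\hat D-\hat D^2-\hat B^*\hat B,\qquad E_{12}=\hat A\hat B-\hat B\hat D.$$

Write $d_i=\operatorname{Tr}E_{ii}$.

**Property A.1.** *We have $0<E\le1/4$, $\|\hat G\|\le1$, $\|\hat B\|\le1/2$, and*

$$wA^2+zBB^*\le A,\qquad zD^2+wB^*B\le D.\tag{10}$$

*Moreover, $\|E_{12}\|_F^2\le\frac1{16}\operatorname{Tr}E$. If $\operatorname{Tr}\hat A=\operatorname{Tr}\hat D=m$, then also $\|E_{12}\|_F^2\le\frac45m^2\operatorname{Tr}E$.*

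*Proof.* The identity $G+G^*=G(M+M^*+2\Lambda(w,z))G^*$ gives $E>0$, and hence (10). The identity $E=\frac14-(\frac12-\hat G)(\frac12-\hat G)^*$ gives $E\le1/4$ and the norm bounds.

With $J=\Lambda(1,-1)$ we have $0\le\operatorname{Tr}(EJEJ)=\|E\|_F^2-4\|E_{12}\|_F^2$. Since $\|E\|_F^2\le\frac14\operatorname{Tr}E$, the first bound on $E_{12}$ follows. It implies the second when $m\ge0.3$.

Suppose $m<0.3$. The formulas for the blocks give

$$E_{12}-\hat AE_{12}-E_{12}\hat D=E_{11}\hat B-\hat BE_{22}.$$

The left side has Frobenius norm at least $(1-2m)\|E_{12}\|_F$. Put $q=m(1-m)$. Then $\hat B\hat B^*\le q-E_{11}$, so

$$\|E_{11}\hat B\|_F^2\le\operatorname{Tr}[E_{11}^2(q-E_{11})]\le q^2d_1/4.$$

Likewise $\|\hat BE_{22}\|_F^2\le q^2d_2/4$. The inner product $\operatorname{Tr}(\hat B^*E_{11}\hat BE_{22})$ is nonnegative. Therefore

$$\|E_{12}\|_F^2\le\frac{m^2(1-m)^2}{4(1-2m)^2}\operatorname{Tr}E\le\frac45m^2\operatorname{Tr}E.\qquad∎$$

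We can now check that $M^{[r]}$ is admissible. Compressing the inequality $E>0$ shows that the Hermitian part of $G_r^{-1}$ exceeds $\Lambda(w,z)$. Put $x=\|B_r^\perp\|_F^2$. By (10), $z-\operatorname{Tr}A_r\ge zx$, so $\operatorname{Tr}A^{[r]}\le z\sqrt{1-x}$. Similarly, $\operatorname{Tr}D^{[r]}\le w\sqrt{1-x}$. Hence the Hermitian part of $M^{[r]}$ is positive definite.

### B. Solution of equations (2)

Put $P(w,z)=\det(M+\Lambda(w,z))=\sum c_{ij}w^iz^j$. The coefficients are sums of principal minors and are positive. Define

$$\psi(v)=\min_{wz=v}\ln P(w,z).$$

Quantities indexed by $v$ are evaluated at the minimizer, while $\kappa$ always refers to $k=0$.

**Lemma B.1.**

*(i) The function $\psi$ is increasing and strictly concave. For $k\ge0$, equations (2) have a unique positive solution. It is the minimizer at $v=N_k$, where $\psi'(N_k)=1-k/N_k$. Thus $\mu=\max_v\{\psi(v)-v\}$, and $N_k\le kN_1$ for $k\ge1$.*

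*(ii) At $v=N_k$ we have $1-\lambda_\pm>k/N_k$. For $k\ge1$, $|\sigma_k^2-\sigma_1^2|\le16\ln k$.*

*(iii) The singular values of $B$ are nonincreasing in $v$, and $\theta(N_0)-\theta(v)\le2\kappa v$ for $v\ge N_0$. Moreover, $|\lambda_\pm(N_1)-\lambda_\pm(N_0)|\le12\kappa^{1/3}$.*

*(iv) We have $N_0\le5/(4\kappa)$ and $1<N_1\le\min\{6/\kappa,1+n_T,1+n_R\}$.*

*Proof.* (i) For $f(p,q)=\ln P(e^p,e^q)$, differentiation gives

$$f_p=\operatorname{Tr}\hat A,\quad f_q=\operatorname{Tr}\hat D,\quad f_{pq}=wz\theta,\quad f_{pp}=wz\theta+d_1,\quad f_{qq}=wz\theta+d_2.$$

On the line $p+q=\ln v$, the function $f$ has second derivative $d_1+d_2>0$ and tends to infinity at both ends. Its unique minimizer is smooth in $v$ and is characterized by $\operatorname{Tr}\hat A=\operatorname{Tr}\hat D$. Call this common value $m$. With a dot for $d/d\ln v$,

$$\dot p=\frac{d_2}{d_1+d_2},\qquad \dot q=1-\dot p,\qquad \dot\psi=m,\qquad \dot m=v\theta+\frac{d_1d_2}{d_1+d_2}<m.$$

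Hence $\psi'=m/v$ is strictly decreasing. It tends to $0$ at infinity, because $m\le\min\{n_T,n_R\}$. As $v\downarrow0$, both $w$ and $z$ decrease, and $m/v=(\operatorname{Tr}A\operatorname{Tr}D/v)^{1/2}\to\infty$. Since (2) reads $k=v-m=v(1-\psi'(v))$, part (i) follows.

(ii) Let $v\ge N_0$ and $k=v-m$. We have

$$w^2\alpha+d_1=z^2\beta+d_2=v(1-\theta)-k.$$

This gives $1-\lambda_\pm>k/v$. It also gives

$$\dot k\ge v(1-\theta)-\tfrac14(d_1+d_2)\ge\tfrac12v(1-\theta).\tag{11}$$

Next,

$$\dot A=-\dot pwA^2+\dot qzBB^*,\qquad \dot D=-\dot qzD^2+\dot pwB^*B,\qquad \dot B=-\dot pwAB-\dot qzBD.\tag{12}$$

By (10), $|\dot\alpha|\le2\alpha$, $|\dot\beta|\le2\beta$, and

$$|\dot\theta|\le2\max\{w\alpha/z,\ z\beta/w\}\le2(1-\theta).$$

Thus $|\dot\lambda_\pm|\le4(1-\theta)$, and (11) yields

$$|d\lambda_\pm/dk|\le8/v.\tag{13}$$

Hence $|d\ln(1-\lambda_\pm)/dk|\le8/k$. Since $\sigma_k^2=-\sum_\pm\ln(1-\lambda_\pm)$, part (ii) follows.

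(iii) By (12), increasing $v$ multiplies $B$ on each side by a contraction. So its singular values do not increase, and $\|B\|^2\le\kappa$ for $v\ge N_0$. For such $v$, (12) and (10) give

$$|\dot\theta|\le2\kappa m\le2\kappa v,\qquad \frac{d(\alpha\beta)}{d\ln v}\le2\kappa\operatorname{Tr}A\operatorname{Tr}D\le2\kappa v.$$

At $v=N_0$ we have $\alpha\beta\le\kappa N_0$. Integration gives $\theta(N_0)-\theta(v)\le2\kappa v$ and $\alpha\beta\le3\kappa v$. Therefore $\lambda_\pm$ changes by at most $4\kappa^{1/3}$ over the part of $[N_0,N_1]$ below $\kappa^{-1/3}$. By (13), it changes by at most $8\kappa^{1/3}$ over the rest.

(iv) Property A.1 gives $\kappa N_0\le5/4$. Also $N_1-1=m\in(0,\min\{n_T,n_R\}]$.

For $v\ge2/\kappa$ we have $\|B(v)\|^2\le1/(4v)\le\kappa/8$. At $N_0$, the inequality $\lambda_+<1$ implies

$$\theta-\|B\|^2\le1-\kappa.\tag{14}$$

By the monotonicity in (iii), $1-\theta(v)\ge\kappa/2$ for $v\ge2/\kappa$. There (11) gives $dk/dv\ge\kappa/4$, so $N_1\le6/\kappa$. ∎

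### C. Integrals

The following is a form of a known duality [16], [17]. The heat-equation proof follows the idea of [17].

**Integral C.1.** *Let $V$ be an $s\times s$ standard complex Gaussian matrix and put $\mathbf V=\operatorname{diag}(1\otimes V,1\otimes V^*)$. For arbitrary block matrices $M_a,G_a$, put $\mathbf M=\sum_{a=1}^sM_a\otimes e_ae_a^{\mathsf T}$, and define $\mathbf G$ likewise. Then*

$$\mathbb E\prod_a\det(M_a+X^\sharp)=\mathbb E\det(\mathbf M+\mathbf V),\qquad \mathbb E\prod_a\mathcal D(G_a)=\mathbb E\big[\det(1+\mathbf{GV})e^{-\operatorname{Tr}\mathbf{GV}}\big].$$

*Proof.* Let $\Delta_X=\sum\partial^2/\partial X_{ij}\partial\bar X_{ij}$, and define $\Delta_V$ likewise. The derivatives of a determinant in its entries satisfy $\partial_{pq}\partial_{p'q'}\det=-\partial_{pq'}\partial_{p'q}\det$. Hence $\Delta_X$ and $\Delta_V$ agree on the polynomial $\det(\mathbf M+X^\sharp\otimes1+\mathbf V)$. They commute, so $e^{\Delta_X}$ and $e^{\Delta_V}$ also agree on it. Evaluating at the origin gives the first identity.

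For the second, take $M_a=G_a^{-1}-\Lambda(\operatorname{Tr}D_a,\operatorname{Tr}A_a)$. To each diagonal entry $x$ of $V$ apply

$$\mathbb Ef(x-w,\bar x-z)=\mathbb E\big[f(x,\bar x)e^{-zx-w\bar x-wz}\big].$$

This holds for polynomials $f$, as is seen by differentiating the case $f=e^{ax+b\bar x}$. Singular $G_a$ follow by continuity. ∎

**Lemma C.2.** *Every channel satisfies $\mathbb EI\ge\mu-1$ and $\mathbb Ee^{I-\mu}\le2N_1$.*

*Proof.* Integral C.1 with $s=1$ gives

$$\mathbb Ee^I=\sum_jj!\,c_{jj}=\int_0^\infty e^{-v}\sum_jc_{jj}v^j\,dv\le\int_0^\infty e^{\psi(v)-v}\,dv.$$

The exponent is at most $\mu$, and its slope is at most $-1/N_1$ for $v\ge N_1$. This proves the second bound.

For the first bound, define

$$\varphi(X,u)=\min_x\ln\det\big(M+X^\sharp+\Lambda(ue^x,ue^{-x})\big).$$

This function is smooth for $u>0$. Its gradient in $X$ is bounded, and it tends uniformly to $\ln\det(M+X^\sharp)$ as $u\downarrow0$. Both facts hold because the Hermitian part of $M$ is positive definite.

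At the minimizer, the function being minimized has $X$-Laplacian $\operatorname{Tr}A\operatorname{Tr}D=m^2/u^2$. Its second derivative in $x$ is $\operatorname{Tr}E$, and its mixed derivative in $x$ and $\bar X$ is $E_{12}/u$. Writing $g=m/u$, implicit differentiation and Property A.1 give

$$\partial_u\varphi=2g,\qquad \Delta_X\varphi=g^2-\frac{\|E_{12}\|_F^2}{u^2\operatorname{Tr}E}\ge\max\Big\{g^2-\frac1{16u^2},\ \frac{g^2}5\Big\}.$$

The process $\varphi(X_t,(1-t)\sqrt{N_0})$ starts at $\mu+N_0$ and ends at $I$. Its drift $\Delta_X\varphi-2g\sqrt{N_0}$ is at least

$$-N_0-\min\Big\{4N_0,\ \frac1{16N_0(1-t)^2}\Big\}.$$

The minimum has integral at most $1$ over $[0,1]$. Taking expectations completes the proof. ∎

We pad matrices with zeros when their sizes differ. This does not affect $\mathcal D$. For $b\ge0$ and $0\le q<1$, let $\mathcal K(b,q)$ be the convex set of structured matrices $G'+G''$ with $\|G'\|_1\le b$ and $\|G''\|_F^2\le2q$.

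**Lemma C.3.** *Let $G\in\mathcal K(b,q)$ and $q<q'<1$. There are constants $C',c'>0$, depending only on $b,q,q'$, with the following properties.*

*(i) $|\mathbb E\mathcal D(G)^s|\le e^{C's}(1-q')^{-s^2}$ for all integers $s\ge1$.*

*(ii) If $K$ is structured and $\zeta\in\mathbb C$ satisfies $|\zeta|\|K\|_F\le c'$, then $\mathbb E|\mathcal D(G+\zeta K)|^2\le C'$.*

*(iii) The map $\mathcal D$ is $C'$-Lipschitz from $(\mathcal K(b,q),\|\cdot\|_F)$ to $L^2$.*

*Proof.* Let $h(x)=x^2/2$ for $0\le x\le2$ and $h(x)=2x-2$ for $x\ge2$. We claim that $\ln|(1+\lambda)e^{-\lambda}|\le h(|\lambda|)$. The bound $|\lambda|^2/2$ always holds, by $\ln(1+y)\le y$. On a circle $|\lambda|=x\ge2$ the maximum is at $\lambda=-x$, and it equals $\ln(x-1)+x\le2x-2$.

Also $h(|\lambda_1+\lambda_2|)\le2|\lambda_1|+|\lambda_2|^2/2$. Apply this to the diagonal entries of $Y_1+Y_2$ in an orthonormal basis that makes the sum triangular. We get

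$$\big|\det(1+Y_1+Y_2)e^{-\operatorname{Tr}(Y_1+Y_2)}\big|\le\exp\big(2\|Y_1\|_1+\tfrac12\|Y_2\|_F^2\big).$$

With $Y_1=(G'\otimes1)\mathbf V$ and $Y_2=(G''\otimes1)\mathbf V$, the exponent is at most

$$4b\sqrt s\,\|V\|_F+q\|V\|_F^2\le C's+q'\|V\|_F^2.$$

Integral C.1 now gives (i).

For (ii), note that $\mathcal D$ is real on structured matrices. So the conjugate of $\mathcal D(G+\zeta K)$ is $\mathcal D(G+\bar\zeta K)$. Repeat the argument with $s=2$ and include the perturbation in $Y_2$. This raises $\|Y_2\|_F$ by at most $\sqrt2\,c'\|V\|_F$.

Cauchy's estimate and the convexity of $\mathcal K(b,q)$ give (iii). ∎

### D. Proof of Theorem IV.2(a)

In this appendix, $x\prec y$ means $x\le(2/\epsilon)^Cy$.

**Lemma D.1.** *Let $G_0$ be structured, with $\lambda_+\le1-\epsilon$ and $\alpha,\beta\le1-\theta$. Put $\gamma=\|G_0\|$ and $\nu=\gamma^4-\ln\det(1-\Theta_0)$. Suppose $\gamma\le(\epsilon/2)^{C_0}$, where $C_0$ is a large absolute constant. Then there is a stopping time $\tau\le1$ such that $\|G_t\|\prec\gamma$ and $\|G_t\|_F^2\le5/\epsilon$ on $[0,\tau]$, and*

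$$\mathbb E\int_0^\tau\theta_t\,dt\prec\nu,\qquad \mathbb E\sup_{t\le\tau}|\xi|^2\prec\gamma^2\nu,\qquad \mathbb E\sup_{t\le\tau}|U|^2\prec\gamma^4\nu,\qquad \mathbb P(\tau<1)\prec\gamma^4\nu.$$

*Proof.* We may assume $G_0\ne0$. Throughout, $\lambda_+$ is the value at time zero.

*1) The stopping time.* We have $\det\Omega_t\ge(1-t\lambda_+)(1-\theta_0)$. Hence each entry of $\bar\Theta_t$ has modulus at most $1/(1-t\lambda_+)$, and $|\Omega_t|,|\Omega_t^{-1}|\prec1$. Define

$$\varrho_t=\varrho_0\exp\int_0^t\frac{25\,ds}{1-s\lambda_+}.$$

The ratio $\varrho_1/\varrho_0$ does not depend on $\varrho_0$ and is at most $(e/\epsilon)^{25}$. Choose $\varrho_0$ equal to $4\gamma$ times this ratio. Then $\varrho_1\prec\gamma$ is small.

Put $p=\lceil\ln(1/\varrho_1)\rceil$, and let $K=G_t\Lambda(1,-1)$, which is Hermitian. Set

$$S_j=\operatorname{Tr}(K/\varrho_t)^{2j},\qquad \Phi=\sum_{j=2}^pS_j,\qquad \Psi=\sum_{j=2}^p2jS_j.$$

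Since $\|G_0\|_F^2\le2$, we have $\Phi_0\le4\gamma^2/\varrho_0^4=\varrho_1^{-2}/4$.

Let $\tau$ be the first time, capped at $1$, at which $\Phi=\varrho_1^{-2}$, or $|\xi|=1$, or $|U|=(\epsilon/2)^{C_1}$. Here $C_1$ is a large absolute constant. Up to time $\tau$, the bound on $S_p$ gives $\|G_t\|\le e\varrho_t$. The bound on $U$ gives $\|G_t\|_F^2\le5/(1-t\lambda_+)$.

*2) Control of $\Phi$.* In an eigenbasis of $K$ with eigenvalues $k_i$, equation (4) gives $|dK_{il}|^2\le k_i^2k_l^2\,dt$. For real $x,y$, bounding each odd term by the mean of its two neighbors gives

$$\sum_{a+b=2j-2}|x^ay^b|\le2\sum_{a+b=j-1}x^{2a}y^{2b}.$$

The second-order Itô term of $S_j$ is therefore at most $2j\varrho_t^2\sum S_aS_b$, where the sum is over $a,b\ge1$ with $a+b=j+1$. In this sum, $j\le2\max\{a,b\}$ and $\max\{a,b\}\ge2$. So the second-order term of $\Phi$ is at most

$$4\varrho_t^2(S_1+\Phi)\Psi\le4(\|G_t\|_F^2+1)\Psi.$$

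The drift in (4) contributes at most $|\xi|\|G_t\|\Psi\le\Psi$. The growth of $\varrho_t$ contributes $-25\Psi/(1-t\lambda_+)$. Hence $\Phi$ has nonpositive drift up to $\tau$.

Its quadratic variation rate is at most $\|G_t\|^2\Psi^2\le Cp^2\varrho_1^{-2}$. By the exponential martingale inequality, $\Phi$ reaches $\varrho_1^{-2}$ with probability at most $\exp(-c/(p\varrho_1)^2)\prec\gamma^8$.

*3) Control of $\xi$ and $U$.* Put $q=\mathbb E\int_0^\tau\theta_t\,dt$. By (6), $\Omega\xi$ has drift $\Omega U\xi$ and quadratic variation rate $\prec\gamma^2\theta_t$. For $C_1$ large, this drift can be absorbed when taking suprema, and so can the term $U^2$ in (8). The Burkholder–Davis–Gundy inequality, (7), and the bound $\theta_t\prec1$ give

$$\mathbb E\sup|\xi|^2\prec\gamma^2q,\qquad \mathbb E\sup|\xi|^4\prec\gamma^4q,\qquad \mathbb E\sup|U|^2\prec\gamma^4q.$$

Since $\operatorname{Tr}\bar\Theta_t\ge0$, (8) gives $q\prec\nu+\gamma^2\sqrt q$. Hence $q\prec\nu$. Markov's inequality, applied to $\sup|\xi|^4$ and $\sup|U|^2$, completes the bound on $\mathbb P(\tau<1)$. ∎

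*Proof of Theorem IV.2(a).* Take $G_0$ at $k=0$, and write $\sigma=\sigma_0$ and $\epsilon=1-\lambda_+$. Then $\epsilon\ge e^{-\sigma^2}/2$ and $\sigma\prec1$.

Since $w\|A\|\le1$ and $\beta\le w\|D\|$, we have $\beta\|A\|^2\le\kappa$. Similarly, $\alpha\|D\|^2\le\kappa$. Also $\alpha\beta\le(1-\theta)^2$. With $\kappa'=\kappa/(1-\theta)$, we can therefore choose a gauge factor $x$ such that

$$\max\Big\{\frac{\beta}{1-\theta},\frac{\|D\|^2}{\kappa'}\Big\}\le x^2\le\min\Big\{\frac{1-\theta}{\alpha},\frac{\kappa'}{\|A\|^2}\Big\}.$$

In the new gauge, $\alpha,\beta\le1-\theta$ and $\gamma^2\prec\kappa$. By (3), $\nu\prec\sigma^2$. If $\gamma$ is too large for Lemma D.1, then $1\prec\kappa\le\delta$ and the assertion is trivial. So assume the lemma applies.

Put $W=(I-\mu)/\sigma$. For a continuous function $h:\mathbb R\to[0,1]$, Stein's equation $f'(x)-xf(x)=h(x)-\mathbb Eh(Z)$ has a $C^1$ solution with $|f|,|f'|\le2$ [15]. In particular, $|xf(x)|\le3$.

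Let $\chi$ be a smooth cutoff of $\|(M+X^\sharp)^{-1}\|_F^2$, equal to $1$ up to $5/\epsilon$ and to $0$ beyond $10/\epsilon$. On $\{\tau=1\}$ we have $\chi=1$ and $\nabla\chi=0$. Everywhere, $\|\nabla\chi\|_F\prec1$. By (5) and Lemma D.1,

$$\Big|\mathbb Eh(W)-\mathbb Eh(Z)-\mathbb E[\chi f'(W)]+\sigma^{-1}\mathbb E[\chi f(W)\mathcal M_\tau]\Big|\prec\kappa.\tag{15}$$

Gaussian integration by parts [20, Sec. 1.3] states that

$$\mathbb E\Big[Y(X_1)\int_0^12\operatorname{Re}\operatorname{Tr}(b_t^*dX_t)\Big]=\mathbb E\int_0^1\partial_{b_t}Y(X_1)\,dt$$

for bounded adapted $b_t$ and for $C^1$ functions $Y$ with bounded gradient. Apply it with $Y=\chi f(W)$ and $b_t=-B_t1_{t\le\tau}$. Up to an error $\prec\mathbb P(\tau<1)$, it gives

$$\mathbb E[\chi f(W)\mathcal M_\tau]=\sigma^{-1}\mathbb E[\chi f'(W)\Gamma],\qquad \Gamma=2\operatorname{Re}\int_0^\tau\operatorname{Tr}(B_1^*B_t)\,dt.$$

Here $B_1$ is the off-diagonal block of $(M+X^\sharp)^{-1}$. We always have $\chi|\Gamma|\prec1$. On $\{\tau=1\}$,

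$$\Gamma-\sigma^2=\int_0^1\operatorname{Tr}U\,dt+2\operatorname{Re}\int_0^1\operatorname{Tr}\Big(dB_s^*\int_0^sB_t\,dt\Big).$$

Up to $\tau$, the last integral has drift $\prec\gamma|\xi|$ and quadratic variation $\prec\gamma^4\int_0^\tau\theta_t\,dt$. Lemma D.1 therefore gives $\mathbb E[\chi|\Gamma-\sigma^2|]\prec\kappa\sigma$.

Substituting in (15), we find $|\mathbb Eh(W)-\mathbb Eh(Z)|\prec\kappa/\sigma\le\delta$. Since $2/\epsilon\le4e^{\sigma^2}$, this proves (a). ∎

### E. Proof of Theorem IV.2(b) and (c)

Put $L=C_0+\ln N_1$, where $C_0$ is a large absolute constant. Set $h=3\sqrt{\ln L}$ and $k=48h$. Start the flow at the solution of (2) for this $k$, in the gauge $w=z=\sqrt N$, where $N=N_k$. Then $g_1=g_2=g=(N-k)/\sqrt N$ and

$$G_t=(M+X_t^\sharp+\eta_t)^{-1},\qquad \eta_t=\sqrt N-tg,\qquad \eta_1=k/\sqrt N.$$

Property A.1 applies to $\hat G=\eta_tG_t$. Put $m_t=g\eta_t$ and introduce the clock $\omega_t=\int_0^t\eta_s^{-2}ds=t/(\eta_0\eta_t)$. By Lemma B.1(i),

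$$\omega_1=\frac1k,\qquad \int_0^1m_t\,d\omega_t=\ln\frac Nk\le L.\tag{16}$$

*1) The traces.* Put $x_i=\eta\xi_i$, $a=\eta^2\alpha$ and $b=\eta^2\beta$. Then

$$m+x_1=a+\eta^2\theta+d_1,\qquad m+x_2=b+\eta^2\theta+d_2.\tag{17}$$

By (6), the drift of $x_1$ with respect to $d\omega$ is $x_1^2-d_1x_1-a(x_1+x_2)$. The drift of $x_2$ is $x_2^2-d_2x_2-b(x_1+x_2)$. Define

$$x=x_1+x_2,\qquad y=x_1-x_2,\qquad d_\pm=\tfrac12(d_1\pm d_2),\qquad q=a+b+d_+.$$

By (17), $a-b=y-2d_-$. It follows that

$$dy=(-d_+y+d_-x)\,d\omega+dn_y,\qquad dx=\big(-qx-d_-y+\tfrac12(x^2+y^2)\big)\,d\omega+dn_x,$$

where $n_x,n_y$ are martingales. It also follows that $|d_-|\le d_+$ and $3|d_-|\le q+|y|$.

By Property A.1, each noise is bounded by its own damping rate:

$$d\langle n_y\rangle=2\|E_{12}\|_F^2\,d\omega\le d_+\,d\omega,\qquad d\langle n_x\rangle=2\|\hat A\hat B+\hat B\hat D\|_F^2\,d\omega\le q\,d\omega.$$

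Let $\tau$ be the first time, capped at $1$, at which $\max\{|x|,|y|\}=6h$. By (16) and (17), each of $d_+$, $q$ and $\|\hat G\|_F^2$ has $d\omega$-integral at most $2L+1$ on $[0,\tau]$.

Let $O_x$ solve $dO_x=-qO_x\,d\omega+dn_x$ with $O_x(0)=0$. The drift of $e^{O_x^2/2}$ is at most $\frac q2(1-O_x^2)e^{O_x^2/2}\le\frac q2$. Hence

$$\mathbb P\Big(\sup_{t\le\tau}|O_x|\ge h\Big)\le(L+2)e^{-h^2/2}.$$

The same bound holds for $O_y$, defined with $d_+$ and $n_y$. If both processes stay below $h$ in modulus, variation of constants on $[0,\tau]$ gives

$$\sup|y|\le h+\sup|x|,\qquad \sup|x|\le h+\tfrac13\sup|y|+\frac{4(6h)^2}{3k}=2h+\tfrac13\sup|y|.$$

Both suprema are then at most $4.5h$. Therefore $\mathbb P(\tau<1)\le CL^{-3}$. On $\{\tau=1\}$,

$$|F_1-\mathcal M_1|\le\int_0^1|x_1x_2|\,d\omega\le h.\tag{18}$$

*2) The quadratic variation.* By (17) at time zero, $|\Theta_0|\le g/\eta_0$. Hence $|\bar\Theta_t|\le g/\eta_t$. For $s\le t$, put

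$$P_{t,s}=\frac{\eta_t}{\eta_s}\Omega_t^{-1}\Omega_s=\frac{\eta_t}{\eta_s}+\Big(1-\frac{\eta_t}{\eta_s}\Big)\frac{\eta_t}{g}\bar\Theta_t.$$

This matrix has norm at most $1$, and its total variation in $s$ is at most $2$. Let $\hat U=\eta^2U$ and $\hat{\mathcal R}=\int\eta^2d\mathcal R$. Equation (8) becomes

$$\hat U_t=\int_0^tP_{t,s}\big(\hat U_s^2\,d\omega_s+d\hat{\mathcal R}_s\big)P_{t,s}.$$

Integration by parts gives

$$|\hat U_t|\le\int_0^t|\hat U|^2d\omega+5\sup_{s\le t}|\hat{\mathcal R}_s|.$$

By (7), on $[0,\tau]$ the total drift of $\hat{\mathcal R}$ is at most $ChL$, and its quadratic variation is at most $CL$. By Doob's inequality, outside an event of probability $CL^{-3}$ we have both $\tau=1$ and $\sup|\hat{\mathcal R}|\le L^2$.

Define $t_*$ by $\omega_{t_*}=1/(40L^2)$. Outside the exceptional event, a continuity argument gives $|\hat U|\le10L^2$ on $[0,t_*]$. Hence $\int_0^{t_*}|\operatorname{Tr}U|\,dt\le1$.

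On $[t_*,1]$, both $2\theta_t$ and $\operatorname{Tr}\bar\Theta_t$ lie between $0$ and $2(m_t+6h)/\eta_t^2$. Their integrals are thus at most $2\ln(\eta_{t_*}/\eta_1)+1$. Moreover, $\eta_{t_*}/\eta_1\le\omega_1/\omega_{t_*}\le40L^2$. Therefore $|\langle\mathcal M\rangle_1-\sigma_k^2|\le C\ln L$.

On the exceptional event, $\langle\mathcal M\rangle_\tau$ and $\sigma_k^2$ are at most $CL$. Together with Lemma B.1(ii), this yields

$$\mathbb E|\langle\mathcal M\rangle_\tau-\sigma_1^2|\le C\ln L.$$

By the Dambis–Dubins–Schwarz theorem, $\mathcal M_\tau=\mathcal B(\langle\mathcal M\rangle_\tau)$ for a Brownian motion $\mathcal B$, for which $\langle\mathcal M\rangle_\tau$ is a bounded stopping time. Hence

$$\mathbb E|\mathcal M_\tau-\mathcal B(\sigma_1^2)|^2\le C\ln L.\tag{19}$$

*3) Removal of $\eta_1$.* We have $g^2\ge N-2k$ and $\psi(N)-N\le\mu$. Therefore

$$I\le\ln\det(M+X^\sharp+\eta_1)=\psi(N)-g^2+F_1\le\mu+2k+F_1.$$

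Put $Y=I-\mu-\mathcal M_\tau$. By (18), $Y\le Ch$ on $\{\tau=1\}$. Lemma C.2 gives $\mathbb E(I-\mu)_+^2\le CL^2$, and $\mathbb E\mathcal M_\tau^2\le CL$. The Cauchy–Schwarz inequality on $\{\tau<1\}$ then shows that $\mathbb EY_+\le Ch$.

Lemma C.2 also gives $\mathbb EY\ge-1$. Thus $\mathbb E|Y|=2\mathbb EY_+-\mathbb EY\le Ch$. With (19), this proves (b).

*4) Proof of (c).* If $\sigma_0\le1$, use (a). Otherwise $\delta=\kappa$, which we may assume to be small. By Lemma B.1(iii),

$$|e^{-\sigma_1^2}-e^{-\sigma_0^2}|\le C\kappa^{1/3}.$$

Fix a sufficiently small absolute constant $c_0$.

If $\sigma_0^2\le c_0\ln(1/\kappa)$, the bound in (a) is at most $C\kappa^{1/2}$, and $|\sigma_1^2-\sigma_0^2|\le C\kappa^{1/4}$. This gives (c).

Otherwise $\sigma_1^2\ge c\ln(1/\kappa)$. Dividing (b) by $\sigma_1$ and using $N_1\le6/\kappa$ gives (c). ∎

### F. Proof of Theorem IV.3

We first show that a dominant eigenmode produces a fluctuation that does not vanish.

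**Lemma F.1.** *If $\kappa\ge\kappa_0>0$, then $\operatorname{Var}(e^{I-\mu})$ is bounded below by a positive constant depending only on $\kappa_0$.*

*Proof.* Let $v=\max\{N_0,\kappa/4\}$, so that $\kappa_0/4\le v\le5/(4\kappa_0)$. Let $(w,z)$ be the minimizer defining $\psi(v)$. There are orthonormal bases in which

$$j(w,z):=A_{11}D_{11}+|B_{11}|^2\ge\kappa/4,$$

where the subscripts now denote scalar entries. This is clear if $v=N_0$. Otherwise, at $N_0$ we have $\|A\|\|D\|\le N_0<\kappa/4$, and so $\|B\|^2\ge3\kappa/4$. By Lemma B.1(iii), $\|B\|^2$ decreases by at most $\kappa/2$ between $N_0$ and $v$.

Delete the first index of each block of $M$. Call the resulting matrix $M^-$ and its polynomial $P^-$. Jacobi's identity gives $P^-=jP$. Define integer-valued random variables $J,J^-$ by

$$\mathbb Ee^{xJ}=\frac{P(we^x,ze^{-x})}{P(w,z)},\qquad \mathbb Ee^{xJ^-}=\frac{P^-(we^x,ze^{-x})}{P^-(w,z)}.$$

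Minimality gives $\mathbb EJ=0$. Expansion in principal minors shows that $wzP^-\le P$ coefficientwise. With $j=j(w,z)$, this gives $vj\le1$ and $\mathbb P(J=i)\ge vj\,\mathbb P(J^-=i)$ for all $i$.

Deleting the two indices one at a time gives $j=A_{11}D'_{11}$, where $D'$ refers to $M$ with only the first receive index deleted. Along the curve $(we^x,ze^{-x})$, (10) gives $-A\le dA/dx\le0$ and $0\le dD'/dx\le D'$. Hence

$$\mathbb Ee^{xJ^-}\ge e^{-|x|}\,\mathbb Ee^{xJ}.$$

For $|x|\le1$, the right side is at least $1/e$ by Jensen's inequality. For $x\ge1$, it is at least

$$\mathbb E\max\{J,0\}=\mathbb E\max\{-J,0\}\ge vj\,\mathbb P(J^-<0),$$

while the left side is also at least $\mathbb P(J^-\ge0)$. The case $x\le-1$ is symmetric. So $\mathbb Ee^{xJ^-}\ge vj/3$ for all $x$. Since $\psi(v)\ge\mu$,

$$\inf_{w'z'=v}P^-(w',z')\ge\tfrac13vj^2e^\mu.$$

As a function of $X_{11}$, the determinant $\det(M+X^\sharp)$ is a combination of $1$, $X_{11}$, $\bar X_{11}$ and $|X_{11}|^2$. The last coefficient is the determinant associated with $M^-$. Lemma C.2 for $M^-$ and Jensen's inequality give

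$$\mathbb E\big[(|X_{11}|^2-1)e^{I}\big]\ge e^{-v-1}\inf_{w'z'=v}P^-(w',z').$$

If a block of $M^-$ is empty, that coefficient equals the infimum, and the inequality still holds. The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem IV.3.* Consider a sequence with $\delta\ge\delta_0$, indexed by $n$. We will find a subsequence along which (b) holds and along which the distance in (9) satisfies $\lim_r\limsup_n=0$. This also proves (a). Indeed, if (a) failed, we could choose the $n$th channel so that (9) fails for every $r\le n$.

We work at $k=0$ in the eigenbases, with $A=\operatorname{diag}(a_i)$ and $D=\operatorname{diag}(b_j)$. Passing to a subsequence, there are two cases.

**Case 1: $\kappa\to0$.** Here $\sigma:=\sigma_0=\hat\sigma\to0$. By (3), $\theta\le\sigma^2$. So for large $n$,

$$\delta_0\sigma/2\le a_1b_1\le\sqrt{\alpha\beta}\le\sigma.$$

In the gauge $a_1=b_1$ we have $\alpha,\beta\le2\sigma/\delta_0$. Hence $\|G\|_F^2=O(\sigma)$.

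Apply Lemma C.3(ii) at the zero matrix. By Cauchy's estimates, $\mathcal D(G)$ differs from its second-order Taylor polynomial by $O(\sigma^{3/2})$ in $L^2$. That polynomial is

$$1+\operatorname{Tr}(GX^\sharp)+\tfrac12[\operatorname{Tr}(GX^\sharp)]^2-\tfrac12\operatorname{Tr}[(GX^\sharp)^2]-wz.$$

Its terms that are quadratic in $B$ are $O(\theta)$ in $L^2$. Therefore

$$I-\mu=\sum_{i,j}Y_{ij}+o_{\mathbb P}(\sigma),\qquad Y_{ij}=a_ib_j(|X_{ij}|^2-1)-2\operatorname{Re}(\bar B_{ij}X_{ij}).$$

Since $G^{[r]}=(1+O(\sigma^2))G_r$, the same expansion holds for $I^{[r]}-\mu^{[r]}$, with the sum restricted to $i,j\le r$.

The $Y_{ij}$ are independent. With $l=a_ib_j$,

$$\ln\mathbb Ee^{\mathrm itY_{ij}}=-\mathrm itl-\ln(1-\mathrm itl)-\frac{t^2|B_{ij}|^2}{1-\mathrm itl}.\tag{20}$$

The terms with $\max\{i,j\}>r$ have $l\le\sigma/\sqrt r$, and their total variance is $\varsigma_r^2+o(\sigma^2)$. By (20), their sum divided by $\sigma$ is approximated in law by $\varsigma_rZ/\sigma$ as $n\to\infty$ and then $r\to\infty$. This proves the claim about (9).

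Again by (20), the centered variable $\sum Y_{ij}/\sigma$ has a bounded fourth moment. Its third moment is at least $2(\delta_0/2)^3$. Every subsequential limit therefore has mean zero and a positive third moment. This proves (b).

**Case 2: $\kappa\ge\kappa_0>0$.** Now $N_0$ and $N_1$ are bounded, and $\hat\sigma$ is bounded below. Use the gauge $w=z=\sqrt{N_0}$. We write $\approx$ for a difference whose size satisfies $\lim_r\limsup_n=0$.

*1) Splitting of $G$.* The sequences $p_i=a_i/z$ and $q_j=b_j/w$ are nonincreasing probability vectors. By (10), the rows of $B$ beyond the $r$th form a matrix of squared norm at most $p_{r+1}\le1/r$. The same holds for the columns, with $q_{r+1}$. Thus

$$\|B-B_r\|\le2/\sqrt r,\qquad \|B-B_r-B_r^\perp\|_F^2\le r(p_{r+1}+q_{r+1}).\tag{21}$$

Pass to a subsequence along which $N_0$, $\theta$, $\hat\sigma$ and all $p_i,q_j,B_{ij}$ converge. Let $G_\infty$ be the entrywise limit of $G$, which has finite Frobenius norm. Let $G_{\infty,r}$ be its compression to the first $r$ indices of each block. The limiting sequences $p_i,q_j$ are monotone and summable, so the last quantity in (21) is $\approx0$.

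Put $\vartheta=\lim\theta-\|B_\infty\|_F^2$. By (14) and (21), $0\le\vartheta\le1-\kappa_0$ and $\|B_r^\perp\|_F^2\approx\vartheta$. Since $\alpha\beta-\operatorname{Tr}A_r^2\operatorname{Tr}D_r^2\le N_0^2/r$, we also have

$$\varsigma_r^2\approx\varsigma^2:=-2\ln(1-\vartheta).$$

Choose $r_n\to\infty$ sufficiently slowly, and put $G^\flat=(B_{r_n}^\perp)^\sharp$. Then $\|G^\flat\|\to0$ and $\|G^\flat\|_F^2\to2\vartheta$. In Frobenius norm,

$$G\approx G_{\infty,r}+G^\flat,\qquad G^{[r]}\approx(1-\vartheta)^{-1/2}G_{\infty,r}.\tag{22}$$

Let $G'$ consist of $A$, $D$ and the leading singular component of $B$. Then (14) shows that $G\in\mathcal K(b,1-\kappa_0)$ for a fixed $b$. By (21), the reduced channel has $\kappa\ge\kappa_0/2$ for large $r$, and its traces are at most $\sqrt{N_0}$. So $G^{[r]}\in\mathcal K(b,1-\kappa_0/2)$. For large $r$ and then large $n$, all four matrices in (22) lie in $\mathcal K(b,1-\kappa_0/4)$.

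By Lemma C.3(iii), $\mathcal D((1-\vartheta)^{-1/2}G_{\infty,r})$ converges in $L^2$ to a variable $\mathcal Y$. In $L^2$ we also have

$$e^{I^{[r]}-\mu^{[r]}}\approx\mathcal Y,\qquad e^{I-\mu}\approx\mathcal D(G_{\infty,r}+G^\flat).\tag{23}$$

Lemma F.1, applied to the reduced channels, shows that $\mathcal Y$ is not constant.

*2) The effect of $G^\flat$.* Apply Lemma D.1 with $G_0=G^\flat$. By (5) and the martingale central limit theorem, $\ln\mathcal D(G^\flat)\Rightarrow\varsigma Z$. The matrix of the flow at time $1$ has the form $\tilde G=\tilde B^\sharp$. In probability,

$$\|\tilde B\|\to0,\qquad \|\tilde B\|_F^2\to\vartheta':=\frac{\vartheta}{1-\vartheta}.$$

Fix $r$. Let the label $a$ denote the first $r$ indices of each block, and $b$ the indices beyond $r_n$. Put $G_a=G_{\infty,r}$, with diagonal block traces $z_a,w_a$, and put $\Lambda_a=\Lambda(w_a,z_a)$. Schur's formula gives

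$$\mathcal D(G_a+G^\flat)=\mathcal D(G^\flat)\,\det(1-\tilde G\Lambda_a)\,e^{w_az_a}\det(1+G_a\Xi),$$

$$\Xi=(X^\sharp)_{aa}-\Lambda_a-(X^\sharp)_{ab}(1-\tilde G\Lambda_a)^{-1}\tilde G\,(X^\sharp)_{ba}.$$

In the power series in $\tilde G$, the terms of degree at least three have total trace norm $o_{\mathbb P}(1)$. The quadratic term is

$$\tilde G\Lambda_a\tilde G=-\operatorname{diag}(z_a\tilde B\tilde B^*,\ w_a\tilde B^*\tilde B).$$

Its Frobenius norm tends to zero, so its Gaussian quadratic forms concentrate at their conditional means given $X_{bb}$. Consequently,

$$\det(1-\tilde G\Lambda_a)=e^{\vartheta'w_az_a}+o_{\mathbb P}(1),\qquad \Xi=(X_{aa}+X_{ab}\tilde B^*X_{ba})^\sharp-(1+\vartheta')\Lambda_a+o_{\mathbb P}(1).$$

Given $X_{bb}$ and $X_{ba}$, the matrix $X_{aa}+X_{ab}\tilde B^*X_{ba}$ has iid centered complex Gaussian rows. Their covariance is $1+X_{ba}^*\tilde B\tilde B^*X_{ba}$, which tends to $1+\vartheta'=(1-\vartheta)^{-1}$ in probability. Since $\mathcal D(G^\flat)$ depends only on $X_{bb}$,

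$$\mathcal D(G_a+G^\flat)\Rightarrow e^{\varsigma Z}\,\mathcal D\big((1-\vartheta)^{-1/2}G_a\big),$$

with independent factors. By (23), $e^{I-\mu}\Rightarrow\mathcal Ye^{\varsigma Z}$.

Lemma C.2 bounds $\mathbb E|I-\mu|$ uniformly, so $\mathcal Y>0$ almost surely. Hence

$$I-\mu\Rightarrow\ln\mathcal Y+\varsigma Z.$$

Together with (23) and $\varsigma_r\approx\varsigma$, this proves the claim about (9).

*3) The limit is not Gaussian.* The limit is not a point mass, because $\mathcal Y$ is not constant. Suppose it is Gaussian. Its variance is then $s^2=\operatorname{Var}(\ln\mathcal Y)+\varsigma^2>\varsigma^2$.

Let $\vartheta<q<q'<1$, and take $G''=(B_r^\perp)^\sharp$ with $r$ large and fixed. The matrix $B-B_r^\perp$ has rank at most $2r$. So $G\in\mathcal K(b',q)$ for some fixed $b'$ and all large $n$. Lemma C.3(i) and Fatou's lemma give, for all integers $j\ge1$,

$$\mathbb E(\mathcal Ye^{\varsigma Z})^j\le e^{C'j}(1-q')^{-j^2}.$$

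The logarithm of the left side is $j^2s^2/2+O(j)$. Letting $j\to\infty$ and then $q'\downarrow\vartheta$ gives $s^2\le\varsigma^2$, a contradiction. This proves (b). ∎
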